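# Splitting Denoising Diffusion Sampler: The Exact Cost of Inexact Potentials

Claude

*Autonomous unpublished manuscript*

## Abstract

Particle methods correct a learned diffusion sampler by means of approximate potentials. Known polynomial guarantees require these potentials to be accurate in a strong sense, such as uniformly or in chi-squared divergence. Training objectives typically control only a Kullback–Leibler (KL) or mean-square error. We determine what this weaker accuracy is worth. If the KL error is $D$ at each noise level, sampling in dimension $d$ to total variation error $\varepsilon$ takes $\exp\{(1+o(1))\sqrt{dSD/\varepsilon}\}$ queries in the worst case, where $S$ is the logarithmic range of the noise levels. For mean-square errors the exponent is a cube root. The lower bound applies to every algorithm, even one given the exact target density. It is attained, constant included, by a sampler that splits particles and never kills them. We deduce that a bounded loss guarantees polynomial cost if and only if it grows exponentially in the logarithmic error.

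## 1. Introduction

We wish to sample from a density
$$\pi(x)=\gamma(x)/\mathcal Z,\qquad x\in\mathbb R^d,$$
where $\gamma$ is available and $\mathcal Z$ is not. The Particle Denoising Diffusion Sampler (PDDS) of Phillips et al. (2024) connects $\pi$ to a Gaussian by a noising diffusion. It learns approximations $\hat g$ of the potentials $g$, which are the densities of the noised marginals with respect to this Gaussian. Sequential Monte Carlo (SMC) then corrects their errors. The same design is used to condition generative models (Wu et al., 2023) and to steer language models (Zhao et al., 2024).

The theoretical case for this design is as follows. Let
$$\mathcal E=\int_0^\infty \mathbb E_{\pi_t}\|\nabla\log g_t-\nabla\log\hat g_t\|^2\,dt \tag{1}$$
be the score error. Importance sampling has relative variance at least $e^{\mathcal E}-1$. Phillips et al. (2024, Proposition 3.3) bound the asymptotic variance of PDDS by essentially $2C_1\mathcal E$, provided that the normalized potentials are within a factor $C_1$ of the truth *everywhere*. However, a network is trained to be accurate on average. What is left of the gain in that case, and can another algorithm do better?

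We answer both questions, with a sharp constant in the exponent. Specifically:

1. We introduce a variant of PDDS whose finite-particle guarantee uses, for each trajectory separately, the most favorable earlier potential.
2. We bound its error under an arbitrary average loss, with no regularity assumption on the potentials.
3. We prove a matching lower bound for all algorithms and characterize the losses that give polynomial cost.
4. We establish the same law for sampling sequences from approximate counts.

The proofs are collected in the Appendix.

## 2. Denoising Diffusions with Inexact Potentials

### 2.1 Noising diffusion and potentials

Let $p_0=\mathcal N(0,\mathrm I)$, $S\ge1$, $\lambda_s=e^{-s}$ and $\kappa_s=\sqrt{1-\lambda_s}$. We index the Ornstein–Uhlenbeck noising process by a level $s\in[0,S]$, with $Y_S\sim\pi$ and
$$Y_s\mid Y_{s'}\sim\mathcal N\Big(\frac{\kappa_s}{\kappa_{s'}}Y_{s'},\Big(1-\frac{\kappa_s^2}{\kappa_{s'}^2}\Big)\mathrm I\Big),\qquad s<s'.$$
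Thus $s=S$ is the target and $s=0$ is pure noise. The usual time $t$, which appears in (1), is given by $e^{-t}=\kappa_s/\kappa_S$. We write $\pi_s$ for the density of $Y_s$ and $g_s=\pi_s/p_0$ for the potential.

For a law $\nu$ on the ball $\{\|\theta\|^2\le d\}$, let $\nu_s=\int\mathcal N(\kappa_s\theta,\lambda_s\mathrm I)\,\nu(d\theta)$. We consider the class
$$\mathcal P=\{\pi:\ \mathrm{TV}(\pi,\nu_S)\le 1/d\ \text{ for some such }\nu\}.$$
This fixes only a scale and a resolution. The number, shapes and weights of the modes are unrestricted. The relevant size parameter is
$$n=dS/2.$$

### 2.2 Measuring the error

The learned potentials $\hat g_s(x)$ are jointly measurable and positive for $s<S$. As in PDDS, the endpoints are exact: $\hat g_0=1$ and $\hat g_S=\gamma/p_0$. The constants $z_s=\int p_0\hat g_s$ are finite but unknown. Put
$$\hat\pi_s=p_0\hat g_s/z_s,\qquad u_s=\log(\pi_s/\hat\pi_s).$$

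A *loss* is a measurable function $\psi:\mathbb R\to[0,\infty)$ which is nondecreasing and not identically zero on $[0,\infty)$, and such that $\psi(u)\le C_Au^2$ on every interval $[-A,A]$. We set
$$D_s=\mathbb E_{\pi_s}\psi(u_s),\qquad \Psi(L)=\int_0^L\psi(u)\,du .$$
For example, $\psi(u)=u-1+e^{-u}$ gives $D_s=\mathrm{KL}(\pi_s|\hat\pi_s)$.

A *query* $(s,x)$ returns $\hat g_s(x)$ and, if desired, any of its existing derivatives in $x$. Algorithms may be randomized and adaptive, and their computation is unrestricted. Let $R(B,D)$ be the smallest worst-case total variation error of an algorithm making at most $B$ queries. The worst case is over $\pi\in\mathcal P$ and potentials with
$$\frac1S\int_0^S D_s\,ds\le D. \tag{2}$$

### 2.3 The cost of sampling

**Theorem 2.1.** *Assume that $\psi(u)\sim cu^p$ as $u\to\infty$, for some $c,p>0$. Let $d\to\infty$, and let $S,B,D$ vary so that $\log n\ll\log B\ll n$ and*
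$$\frac{nD}{\Psi(\log B)}\longrightarrow\alpha\in(0,\infty).$$
*Then $R(B,D)\to\min\{1,\alpha\}$. The limit is unchanged if (2) is replaced by the requirement that $D_s\le D$ for every $s$.*

For fixed $D>0$ and a prescribed error $\varepsilon\in(0,1)$, this gives the following optimal budgets.

| Error of the potentials | $\psi(u)$ | $\log B$, up to a factor $1+o(1)$ |
|---|---|---|
| KL divergence | $u-1+e^{-u}$ | $(2nD/\varepsilon)^{1/2}$ |
| Mean square | $u^2$ | $(3nD/\varepsilon)^{1/3}$ |
| Moment of order $p\ge2$ | $\lvert u\rvert^p$ | $((p+1)nD/\varepsilon)^{1/(p+1)}$ |

The formula has a simple explanation. Along a typical trajectory, $\log g_s(Y_s)$ rises by at most about one unit in each of $n$ steps. To hide the trajectory from $e^L$ particles, the potentials must conceal a rise of $L$ units. They must therefore be wrong by $1,2,\dots,L$ at successive steps. This uses about $\Psi(L)$ out of a total expected loss of $nD$.

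The non-asymptotic bounds behind Theorem 2.1 also locate the boundary of polynomial cost.

**Corollary 2.2.** *Fix $S$ and $\varepsilon\in(0,1)$.*

*(a) For a fixed $D>0$, a budget polynomial in $d$ achieves error $\varepsilon$ for all large $d$ if and only if $\liminf_{u\to\infty}u^{-1}\log\psi(u)>0$.*

*(b) For the KL loss with $D=D(d)$, such a budget exists if and only if $D=O(\log^2 d/d)$.*

## 3. Splitting Denoising Diffusion Sampler

### 3.1 From resampling to splitting

Take a grid $0=s_0<\dots<s_K=S$ and abbreviate $s_k$ to $k$ in subscripts. Let
$$p(y_k|y_{k-1})=\mathcal N\Big(y_k;\frac{\kappa_{k-1}}{\kappa_k}y_{k-1},\Big(1-\frac{\kappa_{k-1}^2}{\kappa_k^2}\Big)\mathrm I\Big)$$
be the reference transition. Let $q_k(y_k|y_{k-1})$ be any positive proposal density.

Resampling replicates particles with large weights and removes those with small weights. The second operation is the dangerous one. A potential that is much too small on a set of low probability incurs little loss. Yet it destroys the trajectories that visit this set, and it can choose a new set at each step. We therefore round all offspring numbers up.

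---

**Algorithm 1: Splitting Denoising Diffusion Sampler**

**Input:** potentials $(\hat g_k)$, proposals $(q_k)$, integer $N$.

Draw $N$ independent particles $Y_0^i\sim p_0$, each with mass $m^i=1/N$.

For $k=1,\dots,K$:

- *Move.* Draw $Y_k^i\sim q_k(\cdot|Y_{k-1}^i)$ independently, and multiply $m^i$ by $(p/q_k)(Y_k^i|Y_{k-1}^i)$.
- *Weight.* Set $\hat{\mathcal Z}_k=\sum_i m^i\hat g_k(Y_k^i)$ and $\omega^i=m^i\hat g_k(Y_k^i)/\hat{\mathcal Z}_k$.
- *Split* (if $k<K$). Replace particle $i$ by $\lceil N\omega^i\rceil$ copies, which share its mass equally.

**Output:** $\hat{\mathcal Z}=\hat{\mathcal Z}_K$ and $X\sim\sum_i\omega^i\delta_{Y_K^i}$. If $\hat{\mathcal Z}=0$, $X$ is arbitrary.

---

### 3.2 Algorithm settings

**Cost.** Each splitting step adds at most $N$ particles. The algorithm therefore makes at most $K^2N$ queries. It needs no knowledge of $\psi$, $D$ or $(z_s)$.

**Proposals.** The guided proposals of PDDS are allowed. The unguided choice $q_k=p$ already attains the limit in Theorem 2.1.

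**Grid.** With $q_k=p$ we take $K=\lceil n\rceil+1$ and
$$s_j=\frac{(j-U)S}{K-1},\qquad 1\le j\le K-1, \tag{3}$$
where $U$ is uniform on $(0,1)$. The random shift prevents the error from being concentrated on the grid.

### 3.3 Theoretical results

**A bound for each trajectory.** Let $\mathbb Q$ be the law of $(Y_0,\dots,Y_K)$ under the noising process, and $\mathbb P$ its law under the proposals. Let $\ell_k$ be the log-likelihood ratio of $(Y_0,\dots,Y_k)$ between $\mathbb Q$ and $\mathbb P$. With $u_j=u_j(Y_j)$, define
$$\Phi=\max_{1\le k\le K}\ \min_{0\le j<k}\ \{u_j+\ell_k-\ell_j\}.$$

**Proposition 3.1.** *The estimate $\hat{\mathcal Z}$ is unbiased. If $L\ge0$, $\delta\in(0,1)$ and $N\ge2K^2e^L/\delta^3$, then*
$$\mathrm{TV}(\mathrm{Law}(X),\pi)\le\mathbb Q(\Phi>L)+4\delta,\qquad \mathbb E|\hat{\mathcal Z}/\mathcal Z-1|\le2\,\mathbb Q(\Phi>L)+4\delta .$$

In the definition of $\Phi$, the choice $j=0$ corresponds to importance sampling and $j=k-1$ to resampling at every step. Algorithm 1 benefits from the best choice, which may differ between trajectories.

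**Guided proposals.** For $\eta>0$, let $a_j=a_j(Y_j)$ be the Rényi divergence of order $1+\eta$ of $\mathbb Q(dy_{j+1}|Y_j)$ from $q_{j+1}(\cdot|Y_j)$. We assume that it is finite.

**Proposition 3.2.** *Let $F:\mathbb R\to\mathbb R$ be convex and nondecreasing, with $F(L)>F(0)$. Then*
$$\mathbb Q\Big(\Phi>L+\frac1\eta\log\frac K\delta\Big)\le\delta+\frac{\sum_{j=0}^{K-1}\mathbb E_{\pi_j}[F(u_j+a_j)-F(u_j)]}{F(L)-F(0)}.$$
*In particular, if $a_j\le a<L$ for all $j$, the left side is at most*
$$\delta+\frac{a\sum_j D_j}{\Psi(L-a)}. \tag{4}$$

For $\eta=1$ and $F=\exp$, the numerator is exactly the constant $\zeta_K^2$ of Phillips et al. (2024, Proposition 3.2). Their constant describes the limit $N\to\infty$. Here, $N\ge2K^3\delta^{-4}(1+\zeta_K^2/\delta)$ gives total variation error at most $6\delta$ in any dimension.

**Unguided proposals.** When nothing is known about the scores, the noising process itself limits the growth of $\ell_k$.

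**Theorem 3.3.** *There is an absolute constant $C$ with the following property. Let $d\ge2$, $\eta\in(0,1]$ and $L_\eta=\log B-C\eta^{-1}\log(2n)>0$. Run Algorithm 1 with $q_k=p$, the grid (3) and $N=\lfloor B/K^2\rfloor$. For every loss, every $\pi\in\mathcal P$ and all potentials satisfying (2),*
$$\mathrm{TV}(\mathrm{Law}(X),\pi)\le\frac{(1+\eta)(n+1)D}{\Psi(L_\eta)}+\frac{11}{d}.$$

## 4. Limits of All Samplers

### 4.1 Lower bound

**Theorem 4.1.** *Fix a loss $\psi$ and $\varepsilon\in(0,1)$. There is a constant $C=C(\psi,\varepsilon)$ with the following property. Let $d\ge C$, $1\le b\le L$, and suppose that*
$$n_-:=n-2L-2d^{2/3}-7\log n-3>0.$$
*For every algorithm making at most $B\ge1$ queries, there are $\pi\in\mathcal P$ and potentials with*
$$\sup_s D_s\le\varepsilon\,\frac{\Psi(L+b+C)+CL}{n_-}$$
*on which its total variation error is at least $\varepsilon-6Be^{-L}$. If $b=L$, one can also ensure that $\mathcal E\le CL$.*

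The target places mass $\varepsilon$ on small, randomly located components. The potentials conceal a component until its likelihood ratio reaches $e^L$. The weights of the components range over many scales, so only a small fraction of the mass is being concealed at any given level.

### 4.2 Consequences for score matching and retraining

Take the KL loss, a fixed $D>0$ and $b=L$. There is then a constant $c>0$ such that the following holds whenever $1\ll E\le c\sqrt n$. Some potentials have KL error at most $D$ at every level and score error at most $E$, yet every algorithm needs $e^{cE}$ queries to guarantee error $1/4$ on this class. Hence the linear dependence on the score error obtained for PDDS is lost when uniform accuracy is weakened to KL accuracy. For larger score errors the potentials do help: Theorem 3.3 caps the cost at $e^{O(\sqrt n)}$, however large $\mathcal E$ is.

Theorem 4.1 also covers MCMC moves, backtracking, and repeated training of new networks on the sampler's output and on $\nabla\log\gamma$. Each of these is a way of choosing queries.

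### 4.3 Sequences and approximate counts

Let $\pi$ be any law on $\mathcal A^H$, where $\mathcal A$ is a fixed finite alphabet with at least two letters. Let $\pi_k$ be the law of the first $k$ letters, and take the uniform law as reference. The potentials are then approximate weighted counts of completions. They are positive for $k<H$ and exact, up to a constant, at $k=H$.

**Theorem 4.2.** *Theorem 2.1 holds in this setting as $H\to\infty$, with $n=H\log|\mathcal A|$ and with $H^{-1}\sum_kD_k\le D$ in place of (2).*

## 5. Related Work

Sinclair and Jerrum (1989) showed that counts which are everywhere correct up to polynomial factors allow polynomial-time sampling. Theorem 4.2 gives the average-case counterpart of their result. Its KL version concerns the objective that Zhao et al. (2024) use to learn twisting functions.

The closest upper bounds are those of Golowich et al. (2026), which follow the analysis of backtracking by Rohatgi et al. (2025). For $H$ steps with bounded one-step likelihood ratios, they obtain polynomial cost under chi-squared accuracy. They also give a bound involving the sum of the tail probabilities of $u_k$. Under KL accuracy, that bound requires $\log N$ of order $HD/\varepsilon$. Applying it to blocks of a length tuned to $D$ would recover the order of our upper bound for sequences, but not its constant or its optimality.

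Zhu and Lu (2026) give upper and lower bounds under worst-case Bellman errors. Strasman et al. (2026) study finite-particle errors of guided diffusions through forgetting. For a single importance sampling step, the sample size is characterized by Chatterjee and Diaconis (2018) and Block and Shetty (2026). The truncation in the proof of Proposition 3.1 follows this line of work.

Splitting goes back to Kahn and Harris (1951). Enrichment of growing paths, without and with pruning, appears in Wall and Erpenbeck (1959) and Grassberger (1997). Our contribution here is the guarantee in terms of $\Phi$ and the resulting optimality.

Hiding a target behind an oracle that is accurate on typical points is the method behind polynomial lower bounds for score queries (Xun and Price, 2026). Random codebooks of several sizes are used for that purpose in arXiv:2612.31494. We apply these devices to potentials and compute the resulting loss to first order. To our knowledge, neither the stretched-exponential lower bounds nor the limit in Theorem 2.1 were known.

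## 6. Discussion

The value of a learned potential to a sampler is governed by the upper tail of its logarithmic error. Constant KL or mean-square error reduces an exponential cost to a stretched-exponential one, and no correction scheme does better in the worst case. A polynomial guarantee requires either an exponential loss or an error that vanishes with the dimension.

Our results have three limitations. The hard targets have exponentially many components, so structured targets may be much easier. The lower bound concerns queries and does not address algorithms that inspect the parameters of the given network. Finally, we have not optimized polynomial factors, which matter when the loss is exponential.

## Appendix

Appendix A proves the upper bounds and Appendix B the lower bound. Appendix C combines them. We use two standard results.

- *Chi-squared tails* (Laurent and Massart, 2000). Each of the events $\{\chi_d^2\ge d+2\sqrt{dx}+2x\}$ and $\{\chi^2_d\le d-2\sqrt{dx}\}$ has probability at most $e^{-x}$.
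- *Efron–Stein inequality* (Boucheron et al., 2013, Theorem 3.1). If $f$ is a function of independent variables and $f_i$ does not depend on the $i$th one, then $\operatorname{Var}f\le\sum_i\mathbb E(f-f_i)^2$.

## A. Proofs of the Upper Bounds

### A.1 Proof of Proposition 3.1

Along a path, put
$$V_k=\prod_{j\le k}(p/q_j)(y_j|y_{j-1}),\qquad M_k=V_kg_k(y_k),\qquad W_k=V_k\hat g_k(y_k).$$
By reversibility of the reference chain, $M_k=e^{\ell_k}$. Thus $M$ is a $\mathbb P$-martingale with $M_0=1$. Also $\mathbb E_{\mathbb P}W_k=z_k$ and $W_K=\mathcal ZM_K$. We have $\Phi=\max_k\Phi_k$, $\mathbb Q$-almost surely, where
$$\Phi_k=\log M_k-\log\max_{j<k}(W_j/z_j).$$

Attach to each particle its ancestral path, and write its mass as $m^i=v^iV_k$. The factor $v^i$ starts at $1/N$, is unchanged by moves, and is shared equally at splits. This has two consequences.

1. If $(f_k)$ is a nonnegative $\mathbb P$-martingale of path functionals, then $\sum_iv^if_k(Y^i_{0:k})$ is a martingale for the algorithm, with the same mean. In particular, $\mathbb E\hat{\mathcal Z}_j=z_j$.
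2. After the split at step $j$, every particle satisfies $v^iW_j\le\hat{\mathcal Z}_j/N$. Since $v^i$ never increases, all its descendants satisfy the same inequality. This also holds for $j=0$, with $\hat{\mathcal Z}_0=1$.

Fix a measurable set $A$. Define
$$f_K=M_K\mathbb 1\{\max_k\Phi_k\le L,\ Y_K\in A\},\qquad f_k=\mathbb E_{\mathbb P}[f_K\mid Y_{0:k}].$$
Then $f_0\le1$, and $f_k\le M_k\mathbb 1\{\Phi_k\le L\}$ for $k\ge1$. The martingale $T_k=\sum_iv^if_k(Y^i_{0:k})$ has mean $\mu=\mathbb Q(\Phi\le L,Y_K\in A)$.

Let $\tau$ be the first $j$ with $\hat{\mathcal Z}_j>Kz_j/\delta$. By Markov's inequality, $\tau<K$ has probability at most $\delta$. Consider the move at a step $k\le\tau$. If $\Phi_k\le L$, then $M_k\le e^LW_j/z_j$ for some $j<k$. Fact 2 then gives $v^iM_k\le Ke^L/(\delta N)$. Hence
$$(v^if_k)^2\le\frac{Ke^L}{\delta N}\,v^iM_k .$$
The moves are conditionally independent, and $\mathbb E\sum_iv^iM_k=1$. Summing the conditional variances yields
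$$\mathbb E(T_{K\wedge\tau}-\mu)^2\le\frac1N+\frac{K^2e^L}{\delta N}\le\delta^2 .$$
It follows that $\mathbb E(\mu-T_K)_+\le2\delta$.

Put $\bar Z=\hat{\mathcal Z}/\mathcal Z$, which has mean one and dominates $T_K$. The probability that $X\in A$ is at least $\mathbb E[T_K/\bar Z]$, with $0/0=0$. Suppose $\mu>0$. The Cauchy–Schwarz inequality and the bound $\sqrt{T_K}\ge\min(T_K,\mu)/\sqrt\mu$ give
$$\mathbb E[T_K/\bar Z]\ge\big(\mathbb E\sqrt{T_K}\big)^2\ge\mu-2\,\mathbb E(\mu-T_K)_+\ge\pi(A)-\mathbb Q(\Phi>L)-4\delta .$$
The resulting bound is trivial when $\mu=0$. As $A$ is arbitrary, the first inequality follows. For the second, take $A$ to be the whole space and use
$$\mathbb E|\bar Z-1|=2\,\mathbb E(1-\bar Z)_+\le2(1-\mu)+4\delta.\qquad\square$$

### A.2 Proof of Proposition 3.2

For each $j$, the process $\exp\{\eta(\ell_k-\ell_j-\sum_{i=j}^{k-1}a_i)\}$, $k\ge j$, is a $\mathbb Q$-martingale of mean one. Doob's inequality and a union bound show that, with probability at least $1-\delta$,
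$$\ell_k-\ell_j\le\sum_{i=j}^{k-1}a_i+\frac1\eta\log\frac K\delta\qquad\text{for all }j<k.$$

Suppose that this holds and that $\Phi>L+\eta^{-1}\log(K/\delta)$. Then there is $k$ such that
$$u_j>x_j:=L-\sum_{i=j}^{k-1}a_i\qquad\text{for all }j<k.$$
Here $x_k=L$, and $x_0<u_0=0$. Increments of a convex function increase with their starting point, so
$$F(L)-F(0)\le\sum_{j<k}[F(x_j+a_j)-F(x_j)]\le\sum_{j<K}[F(u_j+a_j)-F(u_j)].$$
Markov's inequality gives the first claim. For (4), take $F(u)=\Psi((u-a)_+)$, which satisfies $F(u+a)-F(u)\le a\psi(u)$. $\square$

These two proofs apply to any reference Markov chain for which $(g_k)$ is a martingale with $g_0=1$.

### A.3 Proof of Theorem 3.3

We first bound the growth of the true potential.

**Lemma A.1.** *Let $\pi\in\mathcal P$, $\eta\in(0,1]$, $x=\log(K^2d)$ and $\ell_k=\log g_k(Y_k)$. For any grid, with $\mathbb Q$-probability at least $1-7/d$,*
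$$\ell_k-\ell_j\le(1+\eta)\frac d2(s_k-s_j)+\frac{24x}\eta\qquad\text{for all }j<k.$$

*Proof.* Choose $\nu$ with $\mathrm{TV}(\pi,\nu_S)\le1/d$. We first work under the law $\mathbb Q'$ of the noising process started from $\nu_S$. There $Y_s=\kappa_s\theta+\sqrt{\lambda_s}\xi_s$, with $\theta\sim\nu$ independent of the Gaussian process $\xi$. Put
$$G_s(\theta,y)=\mathcal N(y;\kappa_s\theta,\lambda_s\mathrm I)/p_0(y),\qquad g'_s=\nu_s/p_0,\qquad \beta_s=\kappa_s\xi_s.$$
Expanding the squares gives
$$\log G_s(\theta,Y_s)=\frac{ds}2+\frac{\kappa_s^2}2(\|\theta\|^2-d)+\langle\theta,\sqrt{\lambda_s}\beta_s\rangle-\frac12(\|\beta_s\|^2-d\kappa_s^2). \tag{5}$$

Fix $s<s'=s+\Delta$. The second term of (5) is nonincreasing in $s$. In each coordinate, $\operatorname{Cov}(\beta_s,\beta_{s'})=\kappa_s^2e^{-\Delta/2}$. Therefore
$$\operatorname{Var}(\sqrt{\lambda_{s'}}\beta_{s'}-\sqrt{\lambda_s}\beta_s)\le\lambda_s-\lambda_{s'}\le\Delta,$$
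$$\operatorname{Var}(\beta_{s'}-\beta_s)=\lambda_s(1-e^{-\Delta})+2\kappa_s^2(1-e^{-\Delta/2})\le\sigma^2:=\min(\Delta,2).$$
The third term of (5) thus increases by at most $\sqrt{2d\Delta x}$, except with probability $e^{-x}$.

For the fourth term, write
$$\|\beta_{s'}\|^2-\|\beta_s\|^2=2\sigma(\|U_+\|^2-\|U_-\|^2),\qquad U_\pm=\frac{\beta_{s'}-\beta_s}{2\sigma}\pm\frac{\beta_{s'}+\beta_s}4.$$
Each $U_\pm$ has i.i.d. centered Gaussian coordinates of variance at most one. By the chi-squared bounds, the fourth term increases by at most $\sigma(4\sqrt{dx}+2x)$, except with probability $2e^{-x}$. Outside these events,
$$\log\frac{G_{s'}}{G_s}\le\frac{d\Delta}2+6\sqrt{d\Delta x}+3x\le(1+\eta)\frac{d\Delta}2+\frac{21x}\eta .$$

The posterior density of $\theta$ given $Y_s$, with respect to $\nu$, is $G_s/g'_s$. Given both $Y_s$ and $Y_{s'}$, it is $G_{s'}/g'_{s'}$. The ratio of the first density to the second therefore has mean one. So does $g_{s'}/g'_{s'}$. Two applications of Markov's inequality give
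$$\log\frac{g_{s'}(Y_{s'})}{g'_s(Y_s)}\le(1+\eta)\frac{d\Delta}2+\frac{23x}\eta,$$
with total failure probability at most $5e^{-x}$.

This holds for all pairs of grid points with $\mathbb Q'$-probability at least $1-5/d$. The event depends only on the path, so its $\mathbb Q$-probability is at least $1-6/d$. Finally, $g'_s/g_s$ has mean at most one under $\mathbb Q$. It is thus at most $e^x$ at $s_0,\dots,s_{K-1}$, except with probability $1/d$. $\square$

*Proof of the theorem.* Condition on $U$. Apply Proposition 3.1 with $\delta=1/d$ and $L=\log(N\delta^3/(2K^2))$. Put $L'=L-24x/\eta$. If $C$ is large enough, then $L'-2\ge L_\eta$.

Each gap of the grid is at most $2/d$. On the event of Lemma A.1, the inequality $\Phi>L$ therefore implies that, for some $k$,
$$u_j>L'-(1+\eta)(k-j)\qquad\text{for all }j<k.$$
Since $u_0=0$, this forces $k>I:=\lfloor L'/(1+\eta)\rfloor$. By monotonicity of $\psi$,
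$$\sum_{j=1}^{K-1}\psi(u_j)\ge\sum_{i=1}^I\psi\big(L'-(1+\eta)i\big)\ge\frac{\Psi(L'-2)}{1+\eta}.$$
Markov's inequality gives
$$\mathbb Q(\Phi>L)\le\frac7d+\frac{1+\eta}{\Psi(L_\eta)}\sum_{j=1}^{K-1}D_{s_j}.$$
By (2) and (3), the average of the last sum over $U$ is at most $(K-1)D\le(n+1)D$. $\square$

## B. Proof of the Lower Bound

### B.1 Hiding a random mixture

We give the construction for a general noising mechanism, so that it also applies to sequences. Each intermediate marginal is obtained from the target through a fixed Markov kernel.

Let $\theta\sim\bar\nu$, and let $\varphi_\theta$ be a probability density supported in a set $A_\theta$. Assume that
$$\sup_x\ \bar\nu\{\theta:x\in A_\theta\}\le e^{-n_0}. \tag{6}$$
Put $\bar\pi=\mathbb E\varphi_\theta$, and assume that its noised versions $\bar\pi_s$ are positive. Throughout this appendix, constants depend only on $\psi$ and $\varepsilon$.

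**Lemma B.1.** *Let $1\le b\le L$, $n_0\ge C$ and $n_1:=n_0-2L-7\log n_0-3>0$. There exist a random mixture $\pi$ of the $\varphi_\theta$, a random set $\mathcal U$ with $\pi(\mathcal U)\ge\varepsilon$, and random potentials such that*
$$\sup_sD_s\le\varepsilon\,\frac{\Psi(L+b+C)+CL}{n_1}.$$
*The output of any algorithm making at most $B\ge1$ queries lies in $\mathcal U$ with probability at most $3Be^{-L}$.*

*Proof.* **Step 1: construction.** Set
$$k_0=\Big\lceil\frac{L+7\log n_0}{\log2}\Big\rceil,\qquad k_1=\Big\lfloor\frac{n_0-L}{\log2}\Big\rfloor-1,\qquad m=k_1-k_0+1.$$
Then $n_*:=m\log2$ satisfies $n_1+1\le n_*\le n_0$. For each $k\in\{k_0,\dots,k_1\}$, draw a group of $2^k$ points $\theta_i\sim\bar\nu$, and give each the weight $\mu_i=1/(m2^k)$. All points are independent. Define
$$\gamma=\pi=(1-\varepsilon)\bar\pi+\varepsilon\sum_i\mu_i\varphi_{\theta_i},\qquad\mathcal U=\bigcup_iA_{\theta_i}.$$
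There are at most $e^{n_0-L}$ points. By (6), a fixed $x$ belongs to $\mathcal U$ with probability at most $e^{-L}$.

Fix an intermediate level $s$ and write
$$r=\frac{\pi_s}{\bar\pi_s}=1-\varepsilon+\sum_i\rho_i,\qquad\rho_i=\frac{\varepsilon\mu_i\varphi_{\theta_i,s}}{\bar\pi_s}.$$
At each $x$, the $\rho_i(x)$ are independent with means $\varepsilon\mu_i$, so $\mathbb Er(x)=1$. Introduce the deterministic function
$$c(x)=\mathbb E\min\{r(x),2\}\in[1-\varepsilon,1].$$
Let $\omega(r)$ be $(\log r-L)/b$ clipped to $[0,1]$, and put
$$w=(1-\omega(r))\log(r/c),\qquad\hat g_s=g_se^{-w}. \tag{7}$$
Where $r<e^L$, we have $\pi_se^{-w}=c\bar\pi_s$, which does not depend on the $\theta_i$. With $\vartheta=-\log(1-\varepsilon)$, we also have
$$-\vartheta\le w\le L+b+\vartheta,\qquad z_s=\int\bar\pi_s\,c^{1-\omega}r^\omega\in[1-\varepsilon,2],\qquad u_s=w+\log z_s .$$

**Step 2: the distribution of the error.** Let $\bar{\mathbb E}$ and $\bar{\mathbb P}$ refer to the points $\theta_i$ and an independent $x\sim\bar\pi_s$. Averaging under $\pi_s$ instead amounts to inserting a factor $r$. For every interval $I$,
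$$\sum_i\bar{\mathbb E}[\rho_i\mathbb 1\{\log\rho_i\in I\}]\le\frac{\varepsilon(|I|+1)}{n_*}. \tag{8}$$
Indeed, the left side is $\varepsilon$ times the probability that
$$\log(\varepsilon/m)-k\log2+\log(\varphi_{\theta,s}/\bar\pi_s)(Y)\in I.$$
Here $\theta\sim\bar\nu$, $Y\sim\varphi_{\theta,s}$, and $k$ is an independent uniform group index. Given $(\theta,Y)$, at most $|I|/\log2+1$ values of $k$ qualify.

Since $\min(\rho,1)^2=\rho e^{-|\log\rho|}$, summing (8) over unit intervals gives $\sum_i\bar{\mathbb E}\min(\rho_i,1)^2\le7\varepsilon/n_*$. Removing $\rho_i$ changes $\min(r,2)$ by at most $\min(\rho_i,2)$. The Efron–Stein inequality at each $x$, together with $c\le1$, yields
$$\bar{\mathbb P}(r\ge2)\le\bar{\mathbb E}(\min(r,2)-c)^2\le28\varepsilon/n_* . \tag{9}$$

Let $\log4\le v\le L+b$. On the event $v<\log r\le L+b$, each index $i$ satisfies either $r-\rho_i\ge2$ or $v-1<\log\rho_i\le L+b$. Expand $r=1-\varepsilon+\sum_i\rho_i$. Given $x$, the variables $\rho_i$ and $r-\rho_i$ are independent. Hence the term $1-\varepsilon$ and the indices of the first kind contribute at most $\bar{\mathbb P}(r\ge2)$ in total. The other indices are controlled by (8). We obtain
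$$\bar{\mathbb E}[r\,\mathbb 1\{v<\log r\le L+b\}]\le\frac{\varepsilon(L+b-v+30)}{n_*}. \tag{10}$$

Put $L^*=L+b+\vartheta+30$. We have $w=0$ when $\log r\ge L+b$. Moreover, $w>v>0$ implies $\log r>v-\vartheta$. Thus
$$\mathbb E\,\pi_s(w>v)\le\frac{\varepsilon(L^*-v)_+}{n_*}\qquad\text{for }v\ge\vartheta+2. \tag{11}$$
Using (9) on $\{r\le4\}$ and (10) on $\{r>4\}$, we also get
$$\mathbb E\,\mathbb E_{\pi_s}\min(w^2,1)\le C\varepsilon L/n_* . \tag{12}$$

**Step 3: the expected loss.** Let $v_0=\vartheta+3$. If $w\le v_0$, then $u_s$ lies in a fixed bounded interval. In that case
$$\psi(u_s)\le C\{\min(w^2,1)+(\log z_s)^2\}.$$
If $w>v_0$, then $0<u_s\le w+1$, so $\psi(u_s)\le\psi(w+1)$. Since $z_s=\mathbb E_{\pi_s}e^{-w}$, we also have $(\log z_s)^2\le C\,\mathbb E_{\pi_s}\min(w^2,1)$. Therefore
$$D_s\le\Lambda_s:=\mathbb E_{\pi_s}\bar\psi(w),\qquad\bar\psi(w)=C'\min(w^2,1)+h(w),$$
where
$$h(w)=\int_w^{w+1}\psi(v+1)\mathbb 1\{v>v_0\}\,dv .$$
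The function $h$ is nondecreasing, vanishes below $\vartheta+2$, and satisfies $h(w)\le\psi(w+2)$. By (11) and integration by parts,
$$\mathbb E\,\mathbb E_{\pi_s}h(w)\le\frac\varepsilon{n_*}\int_{\vartheta+2}^{L^*}h(v)\,dv\le\frac\varepsilon{n_*}\Psi(L^*+2).$$
Together with (12), this gives $\mathbb E\Lambda_s\le\varepsilon\Gamma/n_*$, where $\Gamma=\Psi(L^*+2)+C''L$ and we may take $C''\ge C'$.

**Step 4: a bound at every level.** On the range of $w$, both $\bar\psi$ and its Lipschitz constant are at most $2\Gamma$. Also $|r\,\partial_rw|\le CL$. Hence $r\mapsto r\bar\psi(w)$ is $CL\Gamma$-Lipschitz, uniformly in $x$. Changing one point $\theta_i$ changes $r$ by at most $2\varepsilon\mu_i$ in $L^1(\bar\pi_s)$. The Efron–Stein inequality gives
$$\operatorname{Var}\Lambda_s\le CL^2\Gamma^2\varepsilon^2\sum_i\mu_i^2\le CL^2\Gamma^2\varepsilon^2\,2^{-k_0}.$$
Since $1/n_1-1/n_*\ge n_0^{-2}$ and $L\le n_0$, Chebyshev's inequality shows that
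$$\Pr(\Lambda_s>\varepsilon\Gamma/n_1)\le Cn_0^6\,2^{-k_0}\le e^{-L}$$
once $n_0$ is large enough. At each level where $\Lambda_s>\varepsilon\Gamma/n_1$, replace (7) by the exact potential $g_s$. The required bound on $D_s$ now holds for every $s$ and every realization.

**Step 5: indistinguishability.** Consider the deterministic oracle corresponding to the unnormalized densities $c\bar\pi_s$ at intermediate levels and $(1-\varepsilon)\bar\pi$ at the target level. Fix a query $(s,x)$. At an intermediate level, the true answer differs from this oracle's answer only if $r(x)\ge e^L$ or the level was replaced in Step 4. At the target level, it differs only if $x\in\mathcal U$. In both cases the probability is at most $2e^{-L}$.

This includes derivatives in the diffusion setting. There $r$ is continuous and $\mathcal U$ is closed, so the two oracles agree in a neighborhood of $x$.

Run the algorithm on the deterministic oracle. Its queries and output are then independent of the $\theta_i$. With probability at least $1-(2B+1)e^{-L}$, all its answers agree with the true ones and its output avoids $\mathcal U$. On this event, the run on the true oracle with the same random seed is identical. $\square$

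### B.2 Proof of Theorem 4.1

Let $\bar\nu$ be $\mathcal N(0,\mathrm I)$ conditioned on $d-\sqrt d\le\|\theta\|^2\le d$. By the central limit theorem, this event has probability at least $1/5$ for large $d$. The integral of $G_S(\theta,x)$ against $\mathcal N(d\theta;0,\mathrm I)$ equals one, so $\int G_S(\theta,x)\bar\nu(d\theta)\le5$ for every $x$.

Define the closed ball
$$A_\theta=\{x:\log G_S(\theta,x)\ge n-d^{2/3}\}.$$
By Markov's inequality, (6) holds with $n_0=n-2d^{2/3}$ for large $d$. By (5) and the Gaussian and chi-squared tail bounds, $\mathcal N(\kappa_S\theta,\lambda_S\mathrm I)$ gives $A_\theta$ mass at least $1-1/d$. This is uniform in $S$ and in $\theta$ in the support of $\bar\nu$.

Let $\varphi_\theta$ be this Gaussian conditioned on $A_\theta$. Every mixture of the $\varphi_\theta$ then belongs to $\mathcal P$. Lemma B.1 applies, with $n_1\ge n_-$. It provides a realization for which the output lies in $\mathcal U$ with probability at most $3Be^{-L}$. Since $\pi(\mathcal U)\ge\varepsilon$, the first claim follows.

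Now let $b=L$, and index the marginals by the time $t$. Differentiating (7) gives, almost everywhere,
$$\|\nabla w\|\le C\|\nabla\log r\|\,\mathbb 1\{r<e^{2L}\}+\|\nabla\log c\|.$$
All targets are supported in one compact set. Hence, for $t>0$, $\nabla\log r$ is locally bounded uniformly in the $\theta_i$. It follows that $\nabla c=\mathbb E[\nabla r\,\mathbb 1\{r<2\}]$ almost everywhere.

Choose a convex $f\in C^2(0,\infty)$ with $f(1)=f'(1)=0$ and
$$r^{-1}\mathbb 1\{r\le e^{2L}\}\le f''(r)\le r^{-1}\mathbb 1\{r\le e^{2L+1}\}.$$
Then $0\le f(r)\le(2L+1)|r-1|$. The replaced levels contribute no score error. Jensen's inequality and $\mathbb E\pi_t=\bar\pi_t$ therefore give
$$\mathbb E\,\mathcal E\le C\,\mathbb E\int_0^\infty\!\!\int\bar\pi_tf''(r_t)\|\nabla r_t\|^2\,dx\,dt .$$

Both $\pi_t$ and $\bar\pi_t$ solve the Ornstein–Uhlenbeck Fokker–Planck equation. Integration by parts, justified for $t>0$ by Gaussian decay, yields
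$$\frac d{dt}\int\bar\pi_tf(r_t)=-\int\bar\pi_tf''(r_t)\|\nabla r_t\|^2 .$$
As $0\le\int\bar\pi_tf(r_t)\le2(2L+1)$, we obtain $\mathbb E\,\mathcal E\le CL$. The event $\mathcal E\le2CL$ thus has probability at least $1/2$. It contains a realization for which the output lies in $\mathcal U$ with probability at most $6Be^{-L}$. $\square$

## C. Proofs of the Sharp Limits

### C.1 Proof of Theorem 2.1

We have $\Psi(L)\sim cL^{p+1}/(p+1)$. Consequently $\Psi(L+o(L))\sim\Psi(L)$ and $L=o(\Psi(L))$.

For each fixed $\eta$, Theorem 3.3 gives $\limsup R(B,D)\le(1+\eta)\alpha$. Let $\eta\to0$, and note that $R\le1$.

Conversely, fix $\varepsilon<\min\{1,\alpha\}$. Apply Theorem 4.1 with $b=1$ and $L=\log B+\log d$. Then $n_-\sim n$, and the bound on $\sup_sD_s$ is asymptotic to $\varepsilon D/\alpha$. It is therefore eventually below $D$, while the error is at least $\varepsilon-6/d$. Let $\varepsilon$ increase to $\min\{1,\alpha\}$.

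The upper bound used only (2), whereas the lower bound holds under the constraint at every level. This proves both statements. $\square$

### C.2 Proof of Corollary 2.2

Under either stated condition, Theorem 3.3 with $\eta=1$ and $B=d^A$ gives error below $\varepsilon$ for all large $d$, provided that $A$ is large enough.

For the converse, fix $A$ and $\varepsilon'\in(\varepsilon,1)$. Apply Theorem 4.1 with $\varepsilon'$, $b=1$ and $L=(A+1)\log d$. A budget $d^A$ leaves error at least $\varepsilon'-6/d$ whenever
$$\Psi(L+1+C)+CL\le n_-D. \tag{13}$$

In case (b), the left side of (13) is $O(\log^2d)$. Thus (13) holds infinitely often if $dD/\log^2d$ is unbounded.

In case (a), failure of the condition gives $u_j\to\infty$ with $\psi(u_j)=e^{o(u_j)}$. Let $d_j$ be the largest $d$ with $L+1+C\le u_j$. Along this sequence, $\Psi(L+1+C)\le u_j\psi(u_j)=d_j^{o(1)}$. So (13) again holds infinitely often. $\square$

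### C.3 Proof of Theorem 4.2

Propose uniform letters. Every one-step likelihood ratio is at most $|\mathcal A|$, so $a_j\le\log|\mathcal A|$. Proposition 3.1 and (4), with $K=H$, $\eta=1$ and $\delta=1/H$, bound the error by
$$\frac{nD}{\Psi(\log B-O(\log H))}+\frac5H .$$

For the lower bound, apply Lemma B.1 with $\bar\nu$ uniform on $\mathcal A^H$, $\varphi_\theta=\delta_\theta$ and $A_\theta=\{\theta\}$. Condition (6) holds with $n_0=n$. Take $b=1$ and $L=\log B+\log H$, and conclude as in Appendix C.1. $\square$
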